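# A Pheromone Algorithm with a Logarithmic Approximation Guarantee for Sample-Based Stochastic Sequencing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the choice of one fixed job sequence on a single machine when the processing times are random and arbitrarily correlated. Each job has its own nondecreasing, nonnegative, efficiently computable cost function of the completion time, which is the same in all scenarios. Total tardiness is a special case. We present a randomized polynomial-time algorithm that minimizes the average cost over $N$ scenarios within an expected factor $O(\log 2N)$, independently of the number of jobs. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, this order is best possible, already for total tardiness with two due dates. For bounded costs, the guarantee carries over to every distribution that can be sampled, with an additive error proportional to $1/N$. If scenarios may have arbitrary probabilities, or their own cost functions, every polylogarithmic factor becomes NP-hard.

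**Keywords.** Ant colony optimization, approximation algorithms, Monte-Carlo sampling, stochastic combinatorial optimization, stochastic scheduling, total tardiness.

## 1 Introduction

A production sequence must often be fixed before the durations of the jobs are known. These durations may depend on each other, for instance through a common supplier, and their distribution may be accessible only by simulation. The planner then draws scenarios and looks for a sequence that is good on average.

Gutjahr [18] used this situation, with total tardiness as the objective, as the leading example for his Ant Colony Optimization (ACO) algorithm S-ACO. Under suitable conditions, he proved that S-ACO converges to the optimum with probability one. He also observed that such a result cannot make large NP-hard instances tractable, and he recommended the unmodified algorithm for small feasible sets. This leaves open which solution quality a sampling-based method can guarantee on large instances in polynomial time.

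Later runtime analyses of ACO under noise deal mainly with problems whose deterministic versions are easy, such as shortest paths (Sudholt and Thyssen [24], Feldmann and Kötzing [15]) and linear functions (Friedrich et al. [16]).

Deterministic sequencing is much better understood. Total tardiness is NP-hard (Du and Leung [13]), and the usual constructive heuristics have unbounded ratios (Della Croce, Grosso and Paschos [10]), but there is a fully polynomial approximation scheme (Lawler [22]). For arbitrary nondecreasing job costs, Bansal and Pruhs [4] obtained the first constant factor, and Cheung et al. [9] obtained $4+\epsilon$. These two algorithms assign a deadline to each job and sort by deadlines. With $N$ scenarios, a job has a vector of $N$ completion times, and this reduction is no longer available.

Kasperski and Zieliński [19] studied scenario versions of several particular single-machine objectives. Constant factors are known for min-sum covering problems (Feige, Lovász and Tetali [14], Streeter and Golovin [23], Bansal, Gupta and Krishnaswamy [3]), which correspond to situations where all jobs share one cost function up to scaling. We know of no earlier guarantee for general job-dependent costs under correlated processing times, and of no polylogarithmic one even for total tardiness.

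In this paper we determine the achievable quality up to a constant factor. For $N$ equally weighted scenarios and scenario-independent cost functions, the factor $O(\log 2N)$ is attainable (Theorem 1), while $(1-\epsilon)\ln N$ is NP-hard (Theorem 3). For $N=1$, Theorem 1 gives a constant factor as in [4]. Theorem 2 transfers the guarantee to the true expected value when costs are bounded. Theorem 4 shows that neither the assumption on the scenario weights nor that on the cost functions can simply be dropped.

Our algorithm, T-ACO, places pheromone on *tolerances*, that is, on bounds for the cost that a job is prepared to bear. It is an ant algorithm in the broad sense of model-based search (Zlochin et al. [26]). Unlike S-ACO, it uses the structure of the problem, and it updates pheromone from a computed forecast of the ants' behavior. We claim nothing new about S-ACO itself.

Three tools are taken from the literature: knapsack-cover inequalities (Carr et al. [7]), multiplicative reweighting (Brönnimann and Goodrich [6]; see also [1]), and quasi-uniform sampling (Varadarajan [25]). The main new step is Lemma 2. It compares the ants with an unknown optimal sequence through tail distributions of the remaining workload, and thereby treats all cost functions at once.

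## 2 Stochastic Sequencing Problems

Let $J=\{1,\dots,n\}$, $n\ge2$, be the set of jobs. In scenario $\omega$, job $j$ has processing time $p_j(\omega)\ge0$. The jobs are processed without idle time in an order $x$ that does not depend on $\omega$. With $C_j(x,\omega)$ denoting the completion time of job $j$, the problem is

$$
\text{Minimize } F(x)=\mathbb E\,f(x,\omega),\qquad f(x,\omega)=\sum_{j\in J}g_j(C_j(x,\omega)). \tag{1}
$$

The cost functions $g_j:[0,\infty)\to[0,\infty)$ are nondecreasing. For example, $g_j(t)=w_j\max(t-d_j,0)$ gives total weighted tardiness, and $g_j(t)=w_j\mathbf 1[t>d_j]$ gives the weighted number of tardy jobs.

Given scenarios $\omega_1,\dots,\omega_N$, the *sample problem* is

$$
\text{Minimize }\tilde F(x)=\frac1N\sum_{\nu=1}^N f(x,\omega_\nu). \tag{2}
$$

We write $p_{j\nu}=p_j(\omega_\nu)$ and denote the optimal values of (1) and (2) by $F^*$ and $\tilde F^*$. The symbol $\log$ refers to base 2.

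## 3 Backward Construction and Forecasts

We construct schedules from the end. A *walk* $x=(x_1,\dots,x_n)$ therefore lists the jobs from the last one processed to the first. For $A\subseteq J$, put

$$
\Lambda_\nu(A)=\sum_{j\notin A}p_{j\nu},\qquad R_j(A)=\frac1N\sum_{\nu=1}^N g_j(\Lambda_\nu(A)).
$$

Both quantities are nonincreasing in $A$. A job appended to a partial walk with job set $A$ completes at time $\Lambda_\nu(A)$ in scenario $\nu$. Hence

$$
\tilde F(x)=\sum_{i=1}^n R_{x_i}(\{x_1,\dots,x_{i-1}\}).
$$

A rough estimate of $\tilde F^*$ comes from Lawler's rule [21]: always append a job $j\notin A$ with smallest $R_j(A)$. Let $M$ be the largest cost of a step in this *greedy walk*. Then

$$
M\le\tilde F^*\le nM. \tag{3}
$$

The right inequality is clear. For the left one, let $A$ be the set at which the greedy walk pays $M$. In any walk, the first job $j$ outside $A$ is preceded by a subset of $A$, so it costs at least $R_j(A)\ge M$.

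The state of the colony will be a vector $y\in[0,1]^J$. One may think of $y_j$ as the fraction of ants that have already placed job $j$. Let $H=H(y)=\{j:y_j=1\}$, and fix

$$
L=C_0\lceil\log 2N\rceil,
$$

where the positive integer $C_0$ is an absolute constant chosen in Lemma 4.

For $D>0$, let $b_{j\nu}(D)=\min(1,p_{j\nu}/D)$, and let $b_{j\nu}(0)=\mathbf 1[p_{j\nu}>0]$. For $k=1,\dots,L$, define

$$
D_{\nu k}=\min\Big\{D\ge0:\ \sum_{j\notin H}y_j\,b_{j\nu}(D)\le5k\Big\},\qquad \theta_{\nu k}=\Lambda_\nu(H)-D_{\nu k}. \tag{4}
$$

The sum in (4) is continuous and nonincreasing in $D$, and it is at most 1 at $D=\Lambda_\nu(H)$. Thus $0\le\theta_{\nu1}\le\dots\le\theta_{\nu L}$, and the sum equals $5k$ at $D=D_{\nu k}$ whenever $D_{\nu k}>0$. Between consecutive values of the $p_{j\nu}$, the sum is affine in $1/D$, so $D_{\nu k}$ is easy to compute.

Lemma 1 will show that the workload left to an ant in scenario $\nu$ exceeds $\theta_{\nu k}$ with probability at most $4^{-k}$. Accordingly, the *forecast* for job $j$ is defined as

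$$
\Phi_j(y)=\frac1N\sum_{\nu=1}^N\sum_{k=1}^L4^{-k}g_j(\theta_{\nu k}). \tag{5}
$$

## 4 The Algorithm

The algorithm works with a target value $\beta>0$. Let $h=\lceil\log n\rceil$. For each job $j$ and each $s=0,\dots,h$, there is an *arc* $(j,s)$, which stands for the tolerance

$$
c_s=2^s\beta/n.
$$

The $m=n(h+1)$ arcs carry positive pheromone values $\tau_{js}$ with sum 1. With $\lambda=180L$, put

$$
y_{js}=\min\Big(1,\ \lambda n\sum_{r=s}^h2^{-r}\tau_{jr}\Big). \tag{6}
$$

This is the probability with which an ant grants job $j$ a tolerance of at least $c_s$.

```
procedure T-ACO {
  compute the greedy walk and M; if (M = 0) return the greedy walk;
  for target β = M, 2M, 4M, ... {
    set τ_js = 1/m for all arcs;
    for round t = 1, ..., ⌈16 n ln m⌉ {
      do sweep;
      if (H(y) = J) return construct-walk;
      compute the reinforcement vector a for y;      // Lemma 2
      for each open arc (j,s) with y_j < 1
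        multiply τ_js by 1 + a_j / 2^s;
      divide all pheromone values by their sum;
    }
  }
}

procedure sweep {
  set y = 0 and declare all arcs closed;
  while (some job j with y_j < 1 has a closed arc, and its
         closed arc (j,s) with largest s satisfies Φ_j(y) ≤ 2 c_s)
    for the smallest such j, open (j,s) and set y_j = y_js;
}

procedure construct-walk {
  draw a safety set X of open arcs;                  // Lemma 4
  independently, draw ξ_1, ..., ξ_n i.i.d. uniform on [0,1);
  start with the empty walk x;
  for each open arc (j,s), in the order of opening
    if (j is not in x, and ((j,s) ∈ X or ξ_j < y_js)) append j to x;
  return x;
}
```

**Comments:**

A sweep advances the whole colony deterministically. An arc opens when the forecast is at most twice its tolerance. Some ants then place the job, which reduces their remaining workload and may allow further arcs to open.

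We call a sweep *complete* if it ends with $H=J$. In this case every job has an open arc with $y_{js}=1$, so construct-walk returns a permutation.

An incomplete sweep is a deadlock: the jobs that could relieve the machine appear too expensive to be placed. The reinforcement vector measures how much each job would help to resolve the deadlock.

The safety set guarantees that the workload never exceeds the largest forecast value $\theta_{\nu L}$. A small probability of exceeding it would not suffice for a bound on the expected cost, because $g_j$ may grow arbitrarily fast.

## 5 Approximation Guarantee

We use the following conditions.

- (i) Each $g_j$ is nonnegative, nondecreasing and the same in all scenarios.
- (ii) The sampled processing times are nonnegative rationals. At rational arguments, the $g_j$ have rational values that can be computed in polynomial time.
- (iii) The scenarios are drawn independently from the distribution in (1), and there is a $G>0$ with $f(x,\omega)\le G$ for all $x$ and almost all $\omega$.

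Condition (i) requires neither convexity nor continuity. Condition (ii) matters only for the running time. Condition (iii) is used only in Theorem 2. No condition restricts the dependence between the processing times within a scenario.

**Theorem 1.** *There is an absolute constant $C$ such that, under (i) and (ii), T-ACO runs in time polynomial in the size of the sample problem and returns a walk $x$ with*

$$
\mathbb E\,\tilde F(x)\le C\log(2N)\,\tilde F^*. \tag{7}
$$

*It performs $O(n\log^2n)$ rounds. The expectation refers to the random choices of the algorithm.*

**Theorem 2.** *Under (i)–(iii), the returned walk satisfies*

$$
\mathbb E\,F(x)\le2C\log(2N)\,F^*+\frac{2G\,n\ln n}{N}, \tag{8}
$$

*where the expectation also includes the drawing of the scenarios.*

Thus, for $0<\epsilon<1$, polynomially many scenarios give a factor $O(\log(n/\epsilon))$ with additive error $\epsilon G$.

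The proof of Theorem 1 is divided into five lemmas, in which (i) and (ii) are assumed.

**Lemma 1.** *Let $y\in[0,1]^J$ and $j\notin H$. Let $A$ contain each job $i\ne j$ independently with probability $y_i$, and let $j\notin A$. Then, for all $\nu$ and $k$,*

$$
\mathrm{Prob}(\Lambda_\nu(A)>\theta_{\nu k})\le4^{-k}.
$$

*Proof.* We have $H\subseteq A$, so the event is impossible if $D_{\nu k}=0$. Otherwise put $Y=\sum_{i\in A\setminus H}b_{i\nu}(D_{\nu k})$. The event says that $\sum_{i\in A\setminus H}p_{i\nu}<D_{\nu k}$, which implies $Y<1$.

Omitting $j$ reduces the sum in (4) by at most 1, so $\mathbb EY\ge5k-1$. Since $e^{-u}\le1-0.63u$ on $[0,1]$, independence gives $\mathbb Ee^{-Y}\le e^{-0.63\,\mathbb EY}$. By Markov's inequality,

$$
\mathrm{Prob}(Y<1)\le e^{1-0.63(5k-1)}\le e^{-1.52k}\le4^{-k}.\qquad\square
$$

The next lemma provides a single linear inequality that holds for every job set which substantially beats the forecast of *some* job.

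**Lemma 2.** *Let $y\in[0,1]^J$ be rational with $H\ne J$. In polynomial time, one can compute numbers $a_j\in\{0,1/n,\dots,1\}$, $j\notin H$, with the following properties.*

*(a) $\sum_{j\notin H}y_ja_j\le30L$.*

*(b) Let $H\subseteq O\subseteq J$. If $O=J$, or if $R_l(O)<\Phi_l(y)/2$ for some job $l$, then $\sum_{j\in O\setminus H}a_j\ge1$.*

*Proof.* Let $\Theta$ be the set of all values $\theta_{\nu k}$. For $\theta\in\Theta$, define

$$
S(\theta,k)=\{\nu:\theta_{\nu k}\ge\theta\},\qquad V(\theta)=\sum_{k=1}^L4^{-k}|S(\theta,k)|.
$$

The function $V$ is nonincreasing, and $V\ge4^{-L}$ on $\Theta$. For each $\theta\in\Theta$, there is a $k$ with

$$
|S(\theta,k)|\ge2^kV(\theta), \tag{9}
$$

because otherwise $V(\theta)<\sum_k2^{-k}V(\theta)<V(\theta)$.

We select thresholds as follows, starting from $\theta^{(1)}=\max\Theta$. Given $\theta^{(i)}$, choose $k_i$ according to (9) and put $S_i=S(\theta^{(i)},k_i)$. Let $\theta^{(i+1)}$ be the largest $\theta\in\Theta$ with $V(\theta)>|S_i|$, and stop if there is none.

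Since $V(\theta^{(i+1)})>|S_i|\ge2^{k_i}V(\theta^{(i)})$, the thresholds decrease strictly. The last set $S_i$ has at most $N$ elements, so multiplying these inequalities gives $2^{\sum_ik_i}\,4^{-L}\le N$. Hence

$$
\sum_ik_i\le2L+\log N\le3L-1. \tag{10}
$$

For $j\notin H$, put

$$
a'_j=\sum_i\frac2{|S_i|}\sum_{\nu\in S_i}b_{j\nu}(D_{\nu k_i}).
$$

Obtain $a_j$ by rounding $\min(1,a'_j)$ up to a multiple of $1/n$. Finally, choose any one job $j_0\notin H$ and reset $a_{j_0}=1$.

By (4), $\sum_{j\notin H}y_ja'_j\le10\sum_ik_i$. The rounding and the resetting add at most 1 each. Together with (10), this proves (a).

If $O=J$, assertion (b) holds because of $j_0$. Now suppose that $R_l(O)<\Phi_l(y)/2$, and let

$$
W(\theta)=|\{\nu:\Lambda_\nu(O)\ge\theta\}|.
$$

We claim that

$$
W(\theta)<V(\theta)/2\quad\text{for some }\theta\in\Theta. \tag{11}
$$

Assume the contrary. For $u\ge0$, let $\theta$ be the smallest element of $\Theta$ with $g_l(\theta)>u$. By monotonicity of $g_l$,

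$$
\sum_{\nu,k}4^{-k}\mathbf 1[g_l(\theta_{\nu k})>u]=V(\theta)\le2W(\theta)\le2\sum_\nu\mathbf 1[g_l(\Lambda_\nu(O))>u].
$$

If there is no such $\theta$, the leftmost expression is zero, and the outer inequality still holds. Integration over $u$ yields $\Phi_l(y)\le2R_l(O)$, a contradiction. This proves (11).

Take $\theta$ as in (11), and let $i$ be the largest index with $\theta^{(i)}\ge\theta$. Then $V(\theta)\le|S_i|$, since otherwise $\theta^{(i+1)}$ would exist and be at least $\theta$. Consequently,

$$
W(\theta^{(i)})\le W(\theta)<|S_i|/2.
$$

So more than half of the scenarios $\nu\in S_i$ satisfy $\Lambda_\nu(O)<\theta^{(i)}\le\theta_{\nu k_i}$. For each of them, $\sum_{j\in O\setminus H}p_{j\nu}>D_{\nu k_i}$, and therefore

$$
\sum_{j\in O\setminus H}b_{j\nu}(D_{\nu k_i})\ge1.
$$

This also holds when $D_{\nu k_i}=0$. It follows that $\sum_{j\in O\setminus H}a'_j\ge1$. Truncating the terms at 1 and then increasing them preserves this inequality. $\square$

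**Lemma 3.** *If $\beta\ge\tilde F^*$, one of the $\lceil16n\ln m\rceil$ rounds with target $\beta$ has a complete sweep.*

*Proof.* Fix an optimal walk $(o_1,\dots,o_n)$. Let $s(j)$ be the smallest $s$ for which $c_s$ is at least the cost of job $j$ in this walk. It exists because $c_h\ge\beta\ge\tilde F^*$. The value $c_{s(j)}$ is at most $c_0$ plus twice that cost. Summing over $j$ and dividing by $c_0=\beta/n$, we get

$$
\sum_j2^{s(j)}\le3n. \tag{12}
$$

Consider the potential

$$
\Psi=\sum_j2^{s(j)}\ln\tau_{j,s(j)}.
$$

It is never positive, and initially it is at least $-3n\ln m$. It suffices to show that it increases by more than $3/16$ after each incomplete sweep.

Let $y$ be the final state of such a sweep. Let $i\ge0$ be maximal such that each job $j\in\{o_1,\dots,o_i\}$ belongs to $H$ or has its arc $(j,s(j))$ open. Put $O=H\cup\{o_1,\dots,o_i\}$.

If $i=n$, then $O=J$. Otherwise, $l=o_{i+1}$ lies outside $H$, and $(l,s(l))$ is closed. Because the sweep has stopped,

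$$
\Phi_l(y)>2c_{s(l)}\ge2R_l(\{o_1,\dots,o_i\})\ge2R_l(O).
$$

In both cases, Lemma 2(b) gives $\sum_{j\in O\setminus H}a_j\ge1$.

For each $j\in O\setminus H$, the arc $(j,s(j))$ is open and is reinforced. Since $\ln(1+u)\ge u\ln2$ on $[0,1]$, reinforcement raises $\Psi$ by at least

$$
\sum_{j\in O\setminus H}2^{s(j)}\ln(1+2^{-s(j)}a_j)\ge\ln2.
$$

For $j\notin H$, formula (6) gives $y_j=\lambda n\sum_{s:\,(j,s)\text{ open}}2^{-s}\tau_{js}$. By Lemma 2(a), the total pheromone after reinforcement is therefore

$$
1+\frac1{\lambda n}\sum_{j\notin H}y_ja_j\le1+\frac1{6n}.
$$

By (12), normalization lowers $\Psi$ by at most $1/2$. The net increase is at least $\ln2-1/2>3/16$. $\square$

We turn to the safety set. At a given moment of a sweep, an arc $(j,s)$ is called *active* if it is the most recently opened arc of job $j$ and $y_{js}<1$.

The following proof adapts quasi-uniform sampling [25], as developed by Chan et al. [8] and, for multiple covering, by Bansal and Pruhs [5]. Its last step follows the reduction from capacities to counts used by Bansal and Batra [2]. We give the argument in full in order to exhibit the dependence on $N$.

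**Lemma 4.** *If $C_0$ is a sufficiently large absolute constant, then for each sweep a random set $X$ of open arcs can be drawn in polynomial time with the following properties.*

*(a) $\mathrm{Prob}((j,s)\in X)\le4y_{js}$ for each open arc.*

*(b) For every outcome of $X$, every moment of the sweep and every $\nu$,*

$$
\Lambda_\nu(H\cup B)\le\theta_{\nu L}.
$$

*Here $H$ and $\theta_{\nu L}$ refer to the current state, and $B$ is the set of jobs that have an active arc in $X$.*

*Proof.* Let $\mathcal P$ be the family of all sets

$$
P_u=\{(j,s)\text{ active}:\ p_{j\nu}>u\}, \tag{13}
$$

taken over all moments, all scenarios $\nu$ and all $u\ge0$. It has polynomially many members. A *trace* on a set $E$ of arcs is a set of the form $P\cap E$ with $P\in\mathcal P$.

Each arc is active during a single interval. Hence the active part of $E$ takes at most $2|E|$ nonempty values. For each of these values and each $\nu$, the traces are nested. Thus, for every $k\ge1$,

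$$
\text{at most }2N|E|\text{ distinct traces on }E\text{ have exactly }k\text{ elements.} \tag{14}
$$

Give each open arc a *mass*, namely $y_{js}$ rounded up to a power of 2. We perform phases $r=r_{\max},\dots,1$, where $2^{-r_{\max}}$ is the smallest initial mass. In phase $r$, each arc of current mass $2^{-r}$ either *survives* and has its mass doubled, or receives mass 0. At the end, $X$ is the set of arcs of mass 1.

To describe phase $r$, put

$$
\epsilon_r=\frac1{4r^2},\qquad K_r=\frac{2^rL}{2r^2},\qquad \eta_r=2N\sum_{k\ge K_r}k\,e^{-\epsilon_r^2k/2}.
$$

A fair coin will be tossed for each arc of mass $2^{-r}$. A set $Q$ of such arcs is *bad* if $|Q|\ge K_r$ and fewer than $(1-\epsilon_r)|Q|/2$ of its coins show heads. By Hoeffding's inequality, this has probability at most $e^{-\epsilon_r^2|Q|/2}$.

Before tossing the coins, number these arcs $e_1,e_2,\dots$, assigning the highest number first. When $i$ arcs remain, choose as $e_i$ an arc $e$ minimizing

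$$
\sum_{Q\ni e}\mathrm{Prob}(Q\text{ is bad}),
$$

where $Q$ runs over the distinct traces on the remaining arcs. These binomial probabilities can be computed exactly. By (14), the average of this sum over the $i$ arcs is at most $\eta_r$, and so is the minimum.

Now toss the coins. The arc $e_i$ survives if its coin shows heads, or if it belongs to a bad trace on $\{e_1,\dots,e_i\}$. Given the earlier phases, it survives with probability at most $1/2+\eta_r$.

Using $\sum_{k\ge1}ke^{-ku}\le u^{-2}$ with $u=\epsilon_r^2/4$, we obtain

$$
\eta_r\le2N\cdot4096\,r^8\exp\Big(-\frac{2^rL}{128r^6}\Big).
$$

Choose $C_0$ such that $2^rC_0/(128r^6)\ge30r$ for all $r\ge1$. Then $\eta_r\le2^{20r}(2N)^{1-30r}\le2^{-9r}$. Over all phases, the expected mass of an arc grows by a factor of at most $\prod_r(1+2\eta_r)\le2$. Its initial mass is at most $2y_{js}$, which proves (a).

For (b), fix $P\in\mathcal P$ and a phase $r$. Let $Q$ be the set of arcs of $P$ treated in this phase, ordered by their numbers. Let $Q'$ be the longest initial segment of $Q$ that is not bad; it may be empty.

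Each arc of $Q\setminus Q'$ is the last element of a bad initial segment, so it survives. In $Q'$, at least $((1-\epsilon_r)|Q'|-K_r)/2$ arcs survive. Hence at least $((1-\epsilon_r)|Q|-K_r)/2$ arcs of $Q$ survive.

If $P$ has total mass $\mu$ before the phase, it therefore has mass at least $(1-\epsilon_r)\mu-L/(2r^2)$ afterwards. Since $\sum_r\epsilon_r\le1/2$ and $\sum_r1/(2r^2)\le1$, every outcome satisfies

$$
|X\cap P|\ge\frac12\sum_{(j,s)\in P}y_{js}-L. \tag{15}
$$

Finally, fix a moment and a scenario $\nu$, and put $D=D_{\nu L}$. If $D=0$, there is nothing to prove. Otherwise the sum in (4) equals $5L$, and (15) gives

$$
\sum_{j\in B}p_{j\nu}\ge\int_0^D|X\cap P_u|\,du\ge\frac12\sum_{j\notin H}y_j\min(p_{j\nu},D)-LD=\frac32LD\ge D.
$$

This is (b). $\square$

**Lemma 5.** *After a complete sweep with target $\beta$, the walk returned by construct-walk satisfies $\mathbb E\,\tilde F(x)\le80\lambda\beta$.*

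*Proof.* Fix an open arc $(j,s)$, and let $y$ be the state just before it was opened. Let $A$ be the set of jobs already in the walk when construct-walk reaches this arc.

The event that $j$ is appended at this step depends only on $X$ and $\xi_j$. By Lemma 4(a), its probability is at most $5y_{js}$. Condition on values of $X$ and $\xi_j$ for which it occurs.

The set $A$ contains every $i\ne j$ with $\xi_i<y_i$, and these $\xi_i$ are still independent and uniform. By Lemma 1, $\Lambda_\nu(A)>\theta_{\nu k}$ has conditional probability at most $4^{-k}$. The set $A$ also contains $H\cup B$, so Lemma 4(b) gives $\Lambda_\nu(A)\le\theta_{\nu L}$ with certainty. Therefore

$$
g_j(\Lambda_\nu(A))\le g_j(\theta_{\nu1})+\sum_{k=2}^Lg_j(\theta_{\nu k})\,\mathbf 1[\Lambda_\nu(A)>\theta_{\nu,k-1}].
$$

The conditional expectation of $R_j(A)$ is thus at most $4\Phi_j(y)$. By the opening rule, this is at most $8c_s$.

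We sum over all arcs and use (6) together with $\sum_{s\le r}c_s\le2^{r+1}\beta/n$:

$$
\mathbb E\,\tilde F(x)\le40\sum_{j,s}y_{js}c_s\le40\lambda n\sum_{j,r}2^{-r}\tau_{jr}\sum_{s\le r}c_s\le80\lambda\beta.\qquad\square
$$

**Proof of Theorem 1.** If $M=0$, the greedy walk has cost 0. Otherwise, by Lemma 3, the algorithm stops no later than at the first target $\beta\ge\tilde F^*$. By (3), it tries at most $h+1$ targets, and the last one is at most $2\tilde F^*$. This gives $O(n\log^2n)$ rounds. Lemma 5 yields $\mathbb E\,\tilde F(x)\le160\lambda\tilde F^*$, which is (7).

Each sweep has at most $m$ steps. Up to the common normalization, each pheromone value is a product of $O(n\log n)$ factors in $[1,2]$ with denominator $n2^h$. Hence all pheromone values, states and forecasts have polynomial encoding length. The number of phases in Lemma 4 is polynomial for the same reason. $\square$

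**Proof of Theorem 2.** We use a standard uniform estimate for sample averages (cf. Kleywegt, Shapiro and Homem-de-Mello [20]). Since $e^{-u}\le1-u/2$ on $[0,1]$, condition (iii) gives, for every fixed walk $z$,

$$
\mathbb E\exp\Big(\frac NG\Big(\frac{F(z)}2-\tilde F(z)\Big)\Big)\le1.
$$

Summing over the $n!$ walks and applying Jensen's inequality, we get

$$
\mathbb E\max_z\big(F(z)-2\tilde F(z)\big)\le\frac{2G\ln n!}N.
$$

Now (8) follows from (7) and $\mathbb E\,\tilde F^*\le F^*$. $\square$

**Remark 1.** An additive term in (8) is unavoidable. Let $g_j(t)=t$. Let one job, chosen uniformly and unknown to the algorithm, have length 1 with probability $q=1/(2N)$, and let all lengths be zero otherwise. Then $F^*=q$. With probability at least $1/2$, the sample consists of zeros only, and then any algorithm has mean cost $q(n+1)/2$. So no purely multiplicative factor below $(n+1)/4$ can be guaranteed, whatever the value of $N$.

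## 6 Optimality of the Logarithmic Order

We use the following theorem of Dinur and Steurer [12]: for every $\delta>0$, it is NP-hard to approximate the minimum set cover of $N$ elements within a factor $(1-\delta)\ln N$.

**Theorem 3.** *Let $0<\epsilon<1$, and restrict problem (2) to unweighted total tardiness with two distinct due dates. If a polynomial-time algorithm achieves the factor $(1-\epsilon)\ln N$ for all sufficiently large $N$, then $\mathrm P=\mathrm{NP}$. If a randomized one achieves it in expectation, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* Consider $v$ sets covering $\{1,\dots,N\}$, with minimum cover size $\kappa$. Let element $\nu$ lie in $r_\nu$ sets. Put $\delta=\epsilon/2$, $\ell=\lceil(v+1)/\delta\rceil$ and $Q=2Nv\ell$. We create one scenario for each element, and two kinds of jobs:

- Each set gives a *set job* with due date $v$. In scenario $\nu$, its length is $v/r_\nu\ge1$ if the set contains $\nu$, and 0 otherwise.
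- There are $2Q\ell$ *fillers*, each with due date $v+\ell-1$ and with length $1/(2Q)$ in all scenarios.

In every scenario, the set jobs have total length $v$ and the fillers have total length $\ell$.

Take a minimum cover. Process first the set jobs outside the cover, then the fillers, and then the jobs of the cover. Only the last group can be tardy, and each of its jobs by at most $\ell$. Thus $\tilde F^*\le\kappa\ell$.

Conversely, take any schedule $x$ and consider the last $Q$ fillers processed. Let $U$ consist of the set jobs processed after the first of these fillers. In every scenario, each job of $U$ has tardiness at least $\ell-1/2-v\ge(1-\delta)\ell$.

Suppose that $U$ fails to cover some element $\nu$. In scenario $\nu$, each of the last $Q$ fillers then completes no earlier than $v+\ell-1/2$. Hence $\tilde F(x)\ge Q/(2N)=v\ell$, and we replace $U$ by the family of all $v$ sets.

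In both cases, we obtain a cover of size at most $\tilde F(x)/((1-\delta)\ell)$. Since $(1-\epsilon)/(1-\delta)\le1-\delta$, the assumed algorithm approximates set cover within $(1-\delta)\ln N$. Set cover instances with bounded $N$ can be solved exactly, so the first assertion follows.

For a randomized algorithm, Markov's inequality and repetition give the factor $(1-\epsilon/2)\ln N$ with high probability, and the same reduction applies. $\square$

**Remark 2.** Two due dates are needed here. With a common due date $d\ge0$, all $R_j$ equal one supermodular function vanishing at $J$. The problem is then an instance of min-sum submodular cover, for which a greedy algorithm has factor 4 (see [14], [23]).

**Remark 3.** The instances above have optimal value at least 1 and polynomially bounded costs. If their scenarios are used as the distribution in (1), a polynomial sample size makes the additive term in (8) smaller than $F^*$. So, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm satisfies (8) with a factor $o(\log N)$ either.

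## 7 Modifications

We first note two variants that follow from the same proofs.

(i) The safety set may be omitted if the factor $O(\log 2nN)$ is sufficient. Take $X=\emptyset$ and $L=\lceil\log2nN\rceil$, which also removes the large constant $C_0$. Lemmas 1–3 are unchanged. By Lemma 1 and a union bound, the probability that some job is placed while some workload exceeds its current $\theta_{\nu L}$ is at most $nN4^{-L}\le1/4$. Outside this event, the estimate of Lemma 5 applies. By Markov's inequality, each ant achieves the factor $O(\log2nN)$ with probability at least $1/4$.

(ii) The scenarios may have unequal rational probabilities with minimum $q_{\min}>0$. Replace counts of scenarios by probabilities, and averages by weighted averages. The term $\log N$ in (10) becomes $\log(1/q_{\min})$. Since $N\le1/q_{\min}$, the choice $L=C_0\lceil\log(2/q_{\min})\rceil$ gives the factor $O(\log(2/q_{\min}))$.

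The dependence on $q_{\min}$ in (ii) cannot be replaced by a polylogarithmic dependence on $n$ and $N$. Nor can the cost functions be allowed to vary with the scenario.

**Theorem 4.** *Let $0<\epsilon<1$. It is NP-hard to approximate the expected weighted number of tardy jobs within a factor $2^{(\log nN)^{1-\epsilon}}$ in each of the following settings:*

*(a) Weights and due dates are fixed, but the $N$ scenarios have arbitrary rational probabilities. All numbers are encoded in binary.*

*(b) The scenarios are equally likely, but the job weights depend on the scenario.*

*Proof.* Dinur and Safra [11] proved the following for every $\delta>0$. Given a monotone AND/OR formula of size $\sigma$, it is NP-hard to approximate the minimum number $\kappa$ of true variables in a satisfying assignment within $2^{(\log\sigma)^{1-\delta}}$. We encode the formula by ordering requirements, in the spirit of Goldwasser and Motwani [17].

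Create one job for each variable and each gate, $n$ jobs in total. Variables have *class* 0, and the gates have distinct classes $1,2,\dots$. A *requirement* is a pair $(i,S)$ consisting of a class and a set of jobs:

- An OR gate of class $i$ gives $(i,S)$, where $S$ is its set of inputs.
- An AND gate of class $i$ gives $(i,\{u\})$ for each input $u$.
- The output gate $o$ gives, in addition, $(0,\{o\})$.

Job $j$ *violates* $(i,S)$ if no job of $S$ is processed after $j$. Charge a variable 1, and a gate $n$, for each requirement of its own class that it violates. Let $I(x)$ be the total charge.

Take an optimal assignment. Let the walk list the true variables, the true gates, the false variables and the false gates, with the gates in topological order within each group. This walk has $I(x)=\kappa$.

Conversely, if $I(x)<n$, no gate is charged. Set the $I(x)$ variables processed after $o$ to true. By induction along the walk, all gates up to and including $o$ are true. If $I(x)\ge n$, set all variables to true. In either case, we find a satisfying assignment with at most $I(x)$ true variables.

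It remains to realize these charges. Put $T_i=2n^2-i$, and give each job of class $i$ the due date $T_i-1/2$. For each requirement $(i,S)$, create a scenario in which the jobs of $S$ have length $T_i/|S|\ge n$ and all others have length 0. In this scenario, a job is tardy exactly if it violates $(i,S)$ and its class is at least $i$.

For (b), give a job weight 0 in scenarios of other classes. In those of its own class, give it weight $N$ if it is a variable and $nN$ if it is a gate. The expected cost is then $I(x)$.

For (a), put $K=n^2N$, and give each scenario of class $i$ the probability $K^i/Z$, where $Z$ is the normalizing constant. Give variables the weight $Z$, and the gate of class $i$ the weight $nZ/K^i$. Scenarios of a job's own class contribute exactly its charge, and those of lower classes contribute at most $nN/K$. The expected cost thus lies between $I(x)$ and $I(x)+1$.

In both settings, a factor $\alpha$ for the scheduling problem gives a factor $2\alpha$ for $\kappa$. Since $nN$ is polynomial in $\sigma$, the theorem follows with $\delta=\epsilon/2$. $\square$

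## 8 Conclusion

We have considered static single-machine sequencing with nondecreasing, scenario-independent job costs. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best factor attainable in randomized polynomial time on a sample of $N$ scenarios is of order $\log N$. This holds in particular for the total tardiness example of [18]. A pheromone algorithm attains this order, and for bounded costs its guarantee extends to the underlying distribution up to a sampling error.

The constant in Theorem 1 is very large, and we have not tested T-ACO experimentally. The best leading constant remains open. So does the question whether independent processing times allow a constant factor, since the proof of Theorem 3 relies on correlation.
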